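\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}

\title{Super robustness of nonlinear ICA with many sources\\ against arbitrary outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) recovers latent sources with the help of an auxiliary variable. Existing guarantees under heavy contamination assume that the outliers are separated from the clean data. In this paper, we show that no assumption on the outliers is needed when there are many independently modulated sources. We first prove a rigidity theorem: if two nonlinear ICA models with $d$ sources and bounded modulations share a fixed fraction of their probability mass, then on almost all of the shared mass their sources agree, up to the usual indeterminacies, with a total squared error that does not depend on $d$. The mixing functions only have to be measurable. For Lipschitz mixing, it follows that any fraction $\epsilon<1/2$ of arbitrary outliers causes a mean squared error of $O(1/d)$ per source, so the bias vanishes while $\epsilon$ stays fixed. The results cover exponential-family and nonparametric sources, and for the latter both the rate and the threshold $1/2$ are optimal. Finally, we give an estimator that attains the bound from finite samples, and show that for any $\epsilon<1$ the bound is attained by one of fewer than $2/(1-\epsilon)$ candidates.
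\end{abstract}

\section{Introduction}

Nonlinear ICA asks whether independent latent sources can be recovered from an unknown nonlinear mixture. Independence alone is not enough~\citep{HP99}, but the sources become identifiable when they are modulated by an auxiliary variable, such as a segment label or the past of a time series~\citep{HM16,HM17,HST19,KKMH20}. These theorems compare two models that generate exactly the same distribution.

Outliers remove this premise. \citet{STMH19} showed that they can distort the learned features, and proposed methods based on the $\gamma$-divergence~\citep{FE08}. Their goal was \emph{super robustness}, meaning a small bias even when the contamination ratio $\epsilon$ is large. Their analysis reaches this goal when the outliers are separated from the target density; see also \citet{ST22}. If the outliers may overlap the target and depend on the auxiliary variable, the clean distribution is determined only up to a total variation distance of $\epsilon/(1-\epsilon)$~\citep{CGR18}. This distance is close to one under heavy contamination. The quantitative identifiability results that we know of concern sampling error~\citep{LF22,J26} or mild violations of the model~\citep{S23,BS24}, and their bounds vanish only when the perturbation does.

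In this paper, we show that super robustness against arbitrary outliers nevertheless holds, and that it comes from the number of sources. We first prove that a constant \emph{overlap} of two models can replace equality in the identifiability theorems, at the price of a constant error summed over all $d$ sources. The reason is a difference of scales. The log-likelihood ratio between two auxiliary values fluctuates by about $\sqrt d$, whereas on their overlap the two models must agree on it up to a constant. The difficulty is that the overlap may be a small and irregular set, and that the two models are products in different, unknown coordinates. The usual proofs, which differentiate the log-density or invert a linear system at every point, do not apply.

Next, we draw the consequences for estimation. For Lipschitz mixing and any $\epsilon<1/2$, every model that is compatible with the contaminated data recovers the sources with error $O(1/d)$ per source. When outliers are the majority, a short list of models does the same.

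Our proof borrows ideas from other fields. Exact isomorphisms between products of correlated discrete pairs were studied by \citet{M83}. The four-point test that we use comes from direct sum testing~\citep{DG19,WYZ24}, where it has also been analyzed over finite fields when it passes with small advantage~\citep{BKLM24}. Passing from local to global structure by small-set expansion is a strategy from the same area~\citep{BKM23}. In our setting the functions take values in a Hilbert space and every equation holds only approximately, so we prove the versions that we need.

\section{Background}

Nonlinear ICA assumes data $x=f(s)$, where $f$ is invertible and the sources $s_1,\dots,s_d$ are independent given an auxiliary variable $u$. Contrastive learning estimates the log-density ratio $\log\{p(x,u)/p(x)p(u)\}$ by a sum of $d$ terms, one for each learned component. Without outliers, there are two kinds of identifiability. If $\log p(s|u)$ is $\sum_i\lambda_i(u)q_i(s_i)$ up to terms in $s$ or $u$ alone, the vector $q(s)$ is recovered up to an affine map~\citep{HM16}. If the modulation is richer, in the sense of the Assumption of Variability of \citet{HST19}, the sources are recovered up to a permutation and componentwise maps.

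\citet{STMH19} replace the target density by
\begin{align}
\tilde p(x|u)=(1-\epsilon(u))\,p(x|u)+\epsilon(u)\,\delta(x|u), \label{hetero}
\end{align}
where $\delta$ is an outlier density. For small $\epsilon(u)$, they find a distortion governed by the ratio $\delta/p$. For large $\epsilon(u)$, they show that the outliers contribute little to the $\gamma$-cross entropy near the desired solution, provided that $\delta$ and $p$ have disjoint supports. We assume neither a finite ratio nor disjoint supports.

\section{Identifiability under arbitrary outliers}

\subsection{Target and contaminated models}

Fix $B\ge1$. Let $x\in\X$ and $u$ take values in standard Borel spaces. A \emph{model} is a law $P$ of $(x,u)$, with measurable sources $s(x)\in[0,1]^d$ and modulation parameters $\lambda_1(u),\dots,\lambda_d(u)$, that satisfies the following assumptions:
\begin{enumerate}[({A}1)]
\item The pairs $(s_i,\lambda_i)$, $i=1,\dots,d$, are independent, and each $s_i$ is uniform on $[0,1]$.
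\item With $e^{\ell_i}$ the density of $(s_i,\lambda_i)$ with respect to the product of its marginals,
\begin{align*}
\log\frac{p(x,u)}{p(x)p(u)}=\sum_{i=1}^d\ell_i(s_i(x),\lambda_i(u)).
\end{align*}
\item $|\ell_i|\le B$, and $\ell_i$ is $B$-Lipschitz in its first argument.
\end{enumerate}
Uniformity is a normalization of continuous sources. The $\lambda_i$ may take values in any standard Borel space, and $x$ may contain nuisance variables. Assumptions (A1) and (A2) hold in permutation contrastive learning, where $\lambda_i$ is the previous value of the $i$-th source. They hold in time contrastive learning when $u$ is a random segment whose parameters are drawn independently for each source.

The observed law is $\tilde P=(1-\epsilon)P+\epsilon\Delta$, where $\Delta$ is an \emph{arbitrary} law of $(x,u)$. This includes \eqref{hetero} whenever $\epsilon(u)\le\epsilon$. We say that a model $P'$ \emph{explains} $\tilde P$ if $\tilde P\ge(1-\epsilon)P'$. Let $P\wedge P'$ be the measure with density $\min(p,p')$. Its mass, $1-\TV(P,P')$, is the \emph{overlap}. If both models explain $\tilde P$, then $(1-\epsilon)\int\max(p,p')\le1$, and therefore
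\begin{align}
\TV(P,P')\le\frac{\epsilon}{1-\epsilon}. \label{tv}
\end{align}
Thus the overlap is positive for every $\epsilon<1/2$.

\subsection{Exponential and non-exponential cases}

Let $P$ be the target model. Let $P'$ be a second model, with sources $z_j(x)$, parameters $\mu_j(u)$ and functions $\ell'_j$, $j=1,\dots,d$. We consider two cases. Each specifies a quantity $t(x)\in\R^d$ to be recovered, and a class of \emph{readouts} that expresses the usual indeterminacy.

\paragraph{Exponential case (E):}
Up to terms that depend on one argument only, $\ell_i(s_i,\lambda_i)=\lambda_iq_i(s_i)$ and $\ell'_j(z_j,\mu_j)=\mu_jh_j(z_j)$. The functions $q_i,h_j:[0,1]\to[-B,B]$ are $B$-Lipschitz, and $\Var_{P'}h_j(z_j)\ge1/B$. Two independent copies of $\lambda_i$ differ by at least $1/B$ with probability at least $1/B$. We put $t=q(s)$ and $k=1$. A readout is a map $\Phi(z)=Ah(z)+c$, with a matrix $A$ and a vector $c$.

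\paragraph{Non-exponential case (N):}
Fix $k\ge1$. For independent copies $\lambda^1,\dots,\lambda^{2k}$ of $\lambda_i$, define the curve
\begin{align}
a_i(v):=\big(\ell_i(v,\lambda^{2l-1})-\ell_i(v,\lambda^{2l})\big)_{l=1}^k\in\R^k. \label{curve}
\end{align}
For each $i$, we assume that with probability at least $1/B$, all $v_1,\dots,v_4\in[0,1]$ satisfy
\begin{align}
\begin{split}
B\,|a_i(v_1)-a_i(v_2)|&\ge|v_1-v_2|,\\
B\,|a_i(v_1)+a_i(v_2)-a_i(v_3)-a_i(v_4)|&\ge|v_1-v_3|\,|v_1-v_4|.
\end{split}\label{variability}
\end{align}
Nothing further is assumed of $P'$. We put $t=s$. A readout is a map $\Phi(z)=(\phi_i(z_{\pi(i)}))_{i=1}^d$, with a permutation $\pi$ and functions $\phi_i:[0,1]\to[0,1]$.

\medskip
Condition \eqref{variability} says that the curve bends, and it plays the role of the Assumption of Variability. For example, it holds with $k=2$ and some $B$ for truncated Gaussian sources whose two natural parameters have a density on a bounded set. The curve is then an invertible affine image of a parabola, and
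$2(y_1-y_3)(y_1-y_4)=e_2-2y_2e_1+e_1^2$ for $e_r:=y_1^r+y_2^r-y_3^r-y_4^r$.

We measure recovery by the error summed over all sources,
\begin{align*}
\err_\Phi(x):=\sum_{i=1}^d\min\big\{1,\ (t_i(x)-\Phi_i(z(x)))^2\big\}.
\end{align*}
In case (N), this is the plain squared error. In case (E), it bounds the squared error up to a factor $4B^2$ once the readout is clipped to $[-B,B]$.

\subsection{Influence of outliers under measurable mixing}

Our main theorem needs no regularity of the maps $s(x)$, $z(x)$, $\lambda(u)$ or $\mu(u)$.

\begin{theorem}\label{thm:main}
Let $P$ and $P'$ be models in case (E) or (N), and let $\eta\in(0,1)$. There are constants $K$ and $C$, depending only on $(B,k,\eta)$, for which the following holds. There exist disjoint, possibly empty, sets $\X_1,\dots,\X_K\subset\X$ and $C$-Lipschitz readouts $\Phi^1,\dots,\Phi^K$ such that
\begin{align}
&\err_{\Phi^r}(x)\le C\quad\text{for all }x\in\X_r,\ r=1,\dots,K,\label{main1}\\
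&(P\wedge P')\big(x\notin\X_1\cup\dots\cup\X_K\big)\le\eta.\label{main2}
\end{align}
Moreover, with $\kappa:=4ke^{4kB}$,
\begin{align}
P(x\notin\X_1)\le\kappa\,\TV(P,P')+\eta.\label{main3}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Suppose that $P'$ explains the contaminated data. By \eqref{tv} and \eqref{main2}, the error per source is at most $C/d$ outside a fraction $\epsilon/(1-\epsilon)+\eta$ of the clean data. Outliers can therefore spoil a set of about their own size, and they can make the indeterminacy differ between a bounded number of regions. They cannot impose a non-vanishing bias on the rest. By \eqref{main3}, one readout serves all but a fraction $O(\epsilon)+\eta$ of the data.

\subsection{Influence of outliers under Lipschitz mixing}

The exceptional set and the multiple regions both disappear under one more assumption.

\begin{theorem}\label{thm:lip}
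Let $P$ and $P'$ be models in case (E) or (N), with overlap at least $\alpha>0$. Assume that
\begin{enumerate}
\item[(A4)] $\X$ has a metric in which $s$ and $z$ are $L$-Lipschitz, and every $1$-Lipschitz function has variance at most one under $P$.
\end{enumerate}
Then there is a single $C$-Lipschitz readout $\Phi$ with
\begin{align}
\frac1d\,\E_P[\err_\Phi(x)]\le\frac{C(1+L^2)}{d},\label{rate}
\end{align}
where $C$ depends only on $(B,k,\alpha)$. In particular, if $P$ and $P'$ explain the same $\tilde P$ with $\epsilon<1/2$, then \eqref{rate} holds with $\alpha=1-2\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lip}. If $x=f(s)$, then (A4) holds whenever $z\circ f$ is $L$-Lipschitz with $L\ge1$, by the Poincar\'e inequality on the cube. The bias thus tends to zero at a fixed contamination ratio, uniformly over all outlier distributions, as long as $L=o(\sqrt d)$.

The next proposition, proved in Appendix~\ref{app:opt}, shows that the rate, the threshold $1/2$ and the size of the exceptional set cannot be improved.

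\begin{proposition}\label{prop:opt}
Let $P$ be any model in case (N) with $\X=[0,1]^d$, $s(x)=x$ and $d\ge2$. For each statement below, there is a model $P'$ that satisfies it and explains the same $\tilde P$ as $P$.
\begin{enumerate}[(a)]
\item For $0<\epsilon<1/2$: (A4) holds with an absolute constant $L$, and every readout has $\E_P\,\err_\Phi\ge c(B,\epsilon)>0$.
\item For $\epsilon=1/2$: (A4) holds with an absolute constant $L$, and every readout has $\E_P\,\err_\Phi\ge cd$ with an absolute constant $c>0$.
\item For $0<\epsilon<1/2$: on a fixed set of $P$-probability $\epsilon/(1-\epsilon)$, every readout has $\err_\Phi\ge(d-2)/24$, except with probability $e^{-(d-2)/288}$.
\end{enumerate}
\end{proposition}

\section{Robust estimation}

By Theorem~\ref{thm:lip}, an estimator does not have to approach the target distribution. It only has to overlap it. Let $\mathcal M$ be a countable class of models that contains $P$. Suppose that each $P'\in\mathcal M$, paired with $P$, satisfies (A4) and (E) or (N). Let $\mathcal A$ consist of the sets $\{p_1>p_2\}$ for $P_1,P_2\in\mathcal M$ and their complements, and let $V$ be its VC dimension. Let $\tilde P_T$ be the empirical law of $T$ independent draws from $\tilde P$.

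\begin{theorem}\label{thm:est}
\begin{enumerate}[(a)]
\item Let $\epsilon<1/2$ and $T\ge c_0(V+\log(2/\beta))/(1-2\epsilon)^2$, where $c_0$ is an absolute constant. With probability at least $1-\beta$, some $P'\in\mathcal M$ satisfies
\begin{align}
(1-\epsilon)P'(A)\le\tilde P_T(A)+\frac{1-2\epsilon}{4}\quad\text{for all }A\in\mathcal A,\label{estimator}
\end{align}
and every such $P'$ satisfies \eqref{rate} with $\alpha=(1-2\epsilon)/2$.
\item Let $\epsilon<1$. From $\tilde P$, $\epsilon$ and $\mathcal M$ alone, one can select fewer than $2/(1-\epsilon)$ models, one of which satisfies \eqref{rate} with $\alpha=(1-\epsilon)/2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:est} gives the proof. Condition \eqref{estimator} is a one-sided form of the minimum distance estimator of \citet{Y85}. The sample size only has to deliver constant accuracy on $\mathcal A$, and this yields error $O(1/d)$ per source. Part (b) is a list-decoding guarantee in the sense of \citet{CSV17}.

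\section{Conclusion}

We showed that nonlinear ICA models which share a constant fraction of their mass have the same sources up to a dimension-free total error. As a result, the bias from arbitrary outliers vanishes as the number of sources grows, at every contamination ratio below $1/2$.

The analysis has limits. The constants are very large. Assumption (A3) covers truncated Gaussian and Laplace sources but not their untruncated versions, and (A1) excludes a fixed number of segments as $d$ grows. The estimator \eqref{estimator} is not computationally efficient, and we make no claim about minimizers of the $\gamma$-cross entropy. Finding a practical contrastive method that attains \eqref{rate} remains open.

\appendix

\section{Two auxiliary lemmas}

The first lemma is a small-ball inequality, proved by the method of \citet{E68}. The variance of a random vector $X$ means $\E|X-\E X|^2$.

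\begin{lemma}\label{lem:ball}
Let $X=\sum_jX_j$ be a finite sum of independent random vectors in a Euclidean space, each taking values in a set of diameter at most $M$. If $\Pr(|X|\le R)\ge\gamma>0$, then the variance $V$ of $X$ is at most $C(M,R,\gamma)$.
\end{lemma}

\begin{proof}
We may assume $R\ge M$. Let $Y_j=X_j-X_j'$, with independent copies $X'_j$. Then $\Pr(|\sum Y_j|\le2R)\ge\gamma^2$. The sum $\sum|Y_j|^2$ has mean $2V$ and variance at most $2M^2V$, so it is below $V$ with probability at most $2M^2/V$.

By symmetry, we may multiply the $Y_j$ by independent random signs $\sigma_j$. Condition on $y_j=Y_j/(2R)$ with $v:=\sum|y_j|^2\ge V/(4R^2)$, omit the zero terms, and put $w_j=|y_j|^2/v$. For a standard Gaussian vector $g$,
\begin{align*}
e^{-1/2}\Pr\Big(\Big|\sum_j\sigma_jy_j\Big|\le1\Big)
\le\E\prod_j\cos\langle g,y_j\rangle
\le\sum_jw_j\,\E\exp\Big(-\frac{\sin^2\langle g,y_j\rangle}{2w_j}\Big)\le\frac{C}{\sqrt v}.
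\end{align*}
The first step uses $e^{-|y|^2/2}=\E e^{\mathrm{i}\langle g,y\rangle}$. The second uses $|\cos|\le e^{-\sin^2/2}$ and convexity. The third holds because $\langle g,y_j\rangle$ modulo $\pi$ has density at most $C/|y_j|$. Hence $\gamma^2\le2M^2/V+CR/\sqrt V$, which bounds $V$.
\end{proof}

Write $\vol$ for the uniform probability on a cube $\{\pm1\}^I$. A real affine function $f$ on the cube has $\E f^4\le3(\E f^2)^2$. By the Cauchy--Schwarz inequality,
\begin{align}
\E f^2\le2\,\E[1_Sf^2]\quad\text{whenever }\vol(S)\ge11/12.\label{affine}
\end{align}
A \emph{random parallelogram} consists of independent uniform points $\delta^1,\delta^2$, and the points $\delta^3,\delta^4$ obtained by exchanging their coordinates on a uniformly random subset of $I$. The points $\delta^3,\delta^4$ are independent, and each is $\frac12$-correlated with each of $\delta^1,\delta^2$. The law is invariant under exchanging the two pairs, or the two points of a pair. Put $DH:=H(\delta^1)+H(\delta^2)-H(\delta^3)-H(\delta^4)$, which is zero for affine $H$.

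\begin{lemma}\label{lem:lin}
Let $H$ map $\{\pm1\}^I$ into a Hilbert space, and suppose that $\Pr(\|DH\|>R)\le\tau\le96^{-4}$. Then there is a set $S$ with $\vol(S)\ge1-32\tau$ such that the least squares affine fit $\bar H$ to $H$ on $S$ satisfies $\E[1_S\|H-\bar H\|^2]\le R^2$.
\end{lemma}

\begin{proof}
Start with $Y=\emptyset$. Call a parallelogram bad if $\|DH\|>R$ or one of its vertices lies in $Y$. While some $\delta\notin Y$ has $\Pr(\text{bad}\mid\delta^1=\delta)>1/16$, add that point to $Y$.

By the small-set expansion theorem~\citep[Section~9.5]{OD14}, two $\frac12$-correlated points both lie in $Y$ with probability at most $\vol(Y)^{4/3}$. Summing over the points added so far gives, at every stage,
\begin{align*}
\vol(Y)/16\le\tau+3\,\vol(Y)^{4/3}.
\end{align*}
So $\vol(Y)\le96^{-3}$ implies $\vol(Y)\le32\tau$. If any point is added, the first addition shows that a single point has volume at most $16\tau$. Since $48\tau\le96^{-3}$, induction gives $\vol(Y)\le32\tau$ throughout.

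Let $S$ be the complement of the final $Y$, and put $f=1_S(H-\bar H)$. This function is orthogonal to all affine functions, so its Fourier expansion starts at degree two. Therefore
\begin{align*}
\E\|Df\|^2=4\,\E\|f\|^2-8\,\E\langle f(\delta^1),f(\delta^3)\rangle\ge2\,\E\|f\|^2.
\end{align*}
On parallelograms that are not bad, $\|Df\|=\|DH\|\le R$. On bad ones, we use $\|Df\|^2\le4\sum_l\|f(\delta^l)\|^2$. By the stopping rule and symmetry, they contribute at most $\E\|f\|^2$. Hence $\E\|f\|^2\le R^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first recover a random subset of the sources by a map that depends on a few auxiliary values. We then glue these local maps together.

\subsection{Preliminaries}

Put $n=2k$ and $b=e^{2nB}$. Fix $\Gamma>1$, to be chosen in Section~\ref{app:final}. The letter $C$ denotes constants that may change from line to line. They depend on $B$, $k$, $\Gamma$ and the stated error probabilities, but never on $d$ or on the models. Constants in $O(\cdot)$ are absolute. A statement holds \emph{on $\mathcal E$ up to probability $\eta$} if the probability that $\mathcal E$ occurs and the statement fails is at most $\eta$.

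Let $G$ be the set of $(x,u)$ at which both $p'(x,u)/p(x,u)$ and $p'(x)/p(x)$ lie in $[1/\Gamma,\Gamma]$. Each of the four possible violations has probability at most $1/\Gamma$ under one of the two models, so
\begin{align}
(P\wedge P')(G^c)\le4/\Gamma.\label{good}
\end{align}

Under $\PP$, draw $x$ from $P$, and draw $W=(u_1,\dots,u_n)$ with independent entries from $P(\cdot|x)$. Define $\PP'$ from $P'$ in the same way. Put
\begin{align*}
N(W):=\{x:(x,u_l)\in G\text{ for all }l\},\qquad\Lambda_i:=(\lambda_i(u_1),\dots,\lambda_i(u_n)).
\end{align*}
From now on, $a_i$ is the curve \eqref{curve} formed from $\Lambda_i$. A \emph{replica} $y$ is a further, conditionally independent draw from the $\PP$-law of $x$ given $W$.

By (A1) and (A2), the triples $(s_i(x),s_i(y),\Lambda_i)$ are independent over $i$. With $\varrho(v)=\exp\sum_l\ell_i(v,\lambda_i(u_l))$, the density of a triple is $\varrho(v)\varrho(v')/\int\varrho$, relative to Lebesgue measure and $n$ independent copies of $\lambda_i$. Also, $x$ and $y$ depend on the other variables only through their sources. Since $b^{-1/2}\le\varrho\le b^{1/2}$, we obtain three facts.
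\begin{enumerate}[({F}1)]
\item Given $W$, the $s_i(x)$ are independent, with densities in $[1/b,b]$.
\item The pairs $(s_i(x),s_i(y))$ are independent, with densities in $[1/b,b]$.
\item Given $x$, or given $(x,y)$, the $\Lambda_i$ are independent, with densities at least $b^{-3}$.
\end{enumerate}

Let $\nu_W$ be the $\PP'$-law of $x$ given $W$. As in (F1), the $z_j$ are independent under $\nu_W$, with densities in $[1/b,b]$. An \emph{additive map} is a function $\Phi(x)=c+\sum_j\Phi_{\cdot j}(z_j(x))$ with values in a Euclidean space. It is \emph{$M$-regular} if every $\Phi_{\cdot j}$ is $M$-Lipschitz. In case (E), all additive maps constructed below are affine in $h(z)$. We use
\begin{align*}
\|\Phi\|_W^2:=\E_{\nu_W}|\Phi|^2,\qquad\|\Phi\|^2:=\Var_{P'}\Phi.
\end{align*}
Comparing term by term shows that $\Var_{\nu_W}\Phi$ is within a factor $b$ of $\|\Phi\|^2$.

A \emph{view} $\omega$ consists of $W$ and further random variables that are independent of $x$ given $W$. The next lemma says that an additive map chosen from a view is bounded at the point $x$ essentially when it is bounded in norm.

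\begin{lemma}\label{lem:transfer}
Let a set $A\subset\X$ and an additive map $\Phi$ be determined by a view. Then
\begin{align}
\PP\big(x\in N(W)\cap A,\ \nu_W(A)\le\gamma\big)\le\Gamma^{2n}\gamma.\label{dom}
\end{align}
Moreover, for all $M$, $R$ and $\eta$ there is $C$ such that the following hold on $\{x\in N(W)\}$ up to probability $\eta$.
\begin{enumerate}[(a)]
\item If $\Phi$ is $M$-regular and $|\Phi(x)|\le R$, then $\|\Phi\|_W\le C$.
\item $|\Phi(x)|\le C\|\Phi\|_W$.
\end{enumerate}
The same is true with $2n$ in place of $n$.
\end{lemma}

\begin{proof}
The density of $\PP$ is $p(x)^{1-n}\prod_lp(x,u_l)$. Hence $\PP\le\Gamma^{2n}\PP'$ on $\{x\in N(W)\}$. This persists when the rest of the view is generated from $W$ by the same kernel under both laws, which gives \eqref{dom}. For (a), take $A=\{|\Phi|\le R\}$. If $\nu_W(A)>\gamma$, Lemma~\ref{lem:ball} bounds the variance of $\Phi$ under $\nu_W$, and Chebyshev's inequality then bounds its mean. For (b), take $A=\{|\Phi|>C\|\Phi\|_W\}$, for which $\nu_W(A)\le C^{-2}$.
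\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\zeta$ be a measurable map from $\X$ into a separable Hilbert space, and let $y$ be a replica. For all $R$ and $\eta$, there are at most $C$ disjoint subsets of $\X$, called cells, such that the image of each cell has diameter at most $C$, and
\begin{align*}
\PP\big(\|\zeta(x)-\zeta(y)\|\le R,\ \text{no cell contains both $x$ and $y$}\big)\le\eta.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathsf T_i$ be the Markov operator of the pair $(s_i(x),s_i(y))$. By (F2), $\mathsf T_i-\E$ has norm at most $1-1/b$ on $L^2$, and at most $b$ from $L^2$ to $L^\infty$. By interpolation, its norm from $L^2$ to $L^r$ is at most $(r-1)^{-1/2}$ for some $r=r(b)>2$. The inequality $\|f\|_r^2\le(\E f)^2+(r-1)\|f-\E f\|_r^2$~\citep[Section~6.2]{BGL14} then gives $\|\mathsf T_if\|_r\le\|f\|_2$. This bound and the spectral gap both pass to tensor products. With H\"older's inequality and $\vartheta=1/2-1/r$, every function $f$ on $\X$ therefore satisfies
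\begin{align}
\E f(x)f(y)&\le\|f\|_1^{2\vartheta}\|f\|_2^{2-2\vartheta},\label{hyper}\\
\E f(x)f(y)&\le(\E f)^2+(1-1/b)\Var f.\label{gap}
\end{align}

Rescale so that $R=1$. Let $g$ be the isonormal Gaussian process on the Hilbert space. For $A\subset\X$, put $f_g(x)=1_A(x)\exp(g(\zeta(x))-\|\zeta(x)\|^2)$, so that
\begin{align*}
\E_gf_g(x)f_g(y)=1_A(x)1_A(y)e^{-\|\zeta(x)-\zeta(y)\|^2/2}=:Q(x,y).
\end{align*}
Apply \eqref{hyper} to $f_g$, and use H\"older's inequality over $g$. This gives $\E Q(x,y)\le(\E Q(x,x'))^\vartheta$, where $x'$ is an independent copy of $x$.

Now repeatedly remove from $\X$ the preimage of a ball of radius $\rho$, as long as one of them has remaining mass above $c$. This takes at most $1/c$ steps. For the remainder $A$, we have $\E Q(x,x')\le c+e^{-\rho^2/2}$. So we can choose $c$ and $\rho$ such that $\PP(x,y\in A,\ \|\zeta(x)-\zeta(y)\|\le1)\le\eta$. Enlarge the removed balls to radius $\rho+1$, and take as cells the preimages of the connected components of their union. Every pair at distance at most one with a point outside $A$ lies in one cell.
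\end{proof}

\subsection{Local recovery of the curves}

\begin{lemma}\label{lem:local}
For every $\eta$ there are constants $m$ and $C$ and a view with the following properties. The view contains a set $I_0$ that includes each index independently with probability $1/m$, independently of $(x,W)$. It determines a $C$-regular map $\Phi=(\Phi_i)_{i\in I_0}$, with $\Phi_i$ valued in $\R^k$, such that
\begin{align*}
\sum_{i\in I_0}|a_i(s_i(x))-\Phi_i(x)|^2\le C
\end{align*}
on $\{x\in N(W)\}$ up to probability $\eta$.
\end{lemma}

\begin{proof}
It suffices to treat each of the $k$ coordinates of the curves, with the same $I_0$ and with error probability $\eta/k$. We treat the first coordinate and abbreviate its value at $s_i(x)$ to $a_i(x)$. Let $y$ be a replica, let $\mathcal E=\{x,y\in N(W)\}$, and let $\gamma>0$ be small.

\emph{Step 1: a dense set of equations.} For $\sigma\in\{\pm1\}^d$ other than the all-ones vector $\mathbf 1$, exchange $\lambda_i(u_1)$ and $\lambda_i(u_2)$ for every $i$ with $\sigma_i=-1$. Draw $u_1^\sigma$ and $u_2^\sigma$ afresh from the $P$-law of $u$ given the two resulting values of $\lambda$. Let $W^\sigma$ be $W$ with these two entries substituted, and let $W^{\mathbf 1}=W$. By (A2) for both models and the definition of $G$,
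\begin{align}
\Big|\sum_i\sigma_ia_i(x)-F_\sigma(x)\Big|\le2\log\Gamma\qquad\text{for }x\in N(W^\sigma).\label{equation}
\end{align}
Here $F_\sigma$ is the $2B$-regular function
\begin{align*}
F_\sigma=\sum_j\big\{\ell_j'(z_j,\mu_j(u_1^\sigma))-\ell_j'(z_j,\mu_j(u_2^\sigma))\big\}+\log\frac{p'(u_1^\sigma)\,p(u_2^\sigma)}{p(u_1^\sigma)\,p'(u_2^\sigma)},
\end{align*}
where the last term is replaced by zero if it is not finite.

The joint law of $(x,y,\Lambda_1,\dots,\Lambda_d)$ is invariant under the exchanges. Given their parameters, the auxiliary values are independent of $(x,y)$. So the random set $S=\{\sigma:x,y\in N(W^\sigma)\}$ has the same law as $\sigma S$ for every $\sigma$. Since $\mathcal E=\{\mathbf 1\in S\}$,
\begin{align*}
\PP(\mathcal E,\ \vol(S)<\gamma)=\E\big[\vol(S)\,1\{\vol(S)<\gamma\}\big]\le\gamma.
\end{align*}

\emph{Step 2: an equation for almost every block.} Give each index an independent uniform color $\chi(i)\in\{1,\dots,m\}$ and sign $\delta_i$. Put $I_0=\chi^{-1}(1)$. For $\xi\in\{\pm1\}^m$, let $\sigma(\xi)_i=\delta_i\xi_{\chi(i)}$, and let $\Sigma=\{\xi:\sigma(\xi)\in S\}$.

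Fix $S$ with $\vol(S)\ge\gamma$. The points $\sigma(\xi)$ and $\sigma(\xi')$ are uniform and $(\langle\xi,\xi'\rangle/m)$-correlated. Hence $\vol(\Sigma)$ has mean $\vol(S)$ and variance at most $\E|\langle\xi,\xi'\rangle|/m\le m^{-1/2}$. Thus $\vol(\Sigma)\ge\gamma/2$ except with probability $4/(\gamma^2\sqrt m)$.

By \citet{E45}, a vector with $r\ge1$ nonzero entries is orthogonal to at most a fraction $r^{-1/2}$ of the cube. Apply this to a vector of $\Sigma^\perp$ with maximal support. If $\vol(\Sigma)\ge\gamma/2$, it follows that all but $4/\gamma^2$ of the basis vectors of $\R^m$ lie in the span of $\Sigma$. By the symmetry of the colors, the first basis vector $e_1$ lies in this span except with total probability $8/(\gamma^2\sqrt m)$. Choose $m$ so that this is at most $\gamma$.

For every subset $\Sigma'\subset\{\pm1\}^m$ whose span contains $e_1$, fix a representation $e_1=\sum_{\xi\in\Sigma'}c_\xi\xi$, and call $\sum_\xi c_\xi F_{\sigma(\xi)}$ a \emph{candidate}. There are at most $2^{2^m}$ candidates. They are $C$-regular, and their list is independent of $(x,y)$ given $W$. Say that a candidate $F$ \emph{fits} $x$ if
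\begin{align*}
\Big|\sum_{i\in I_0}\delta_ia_i(x)-F(x)\Big|\le R,
\end{align*}
where $R$ is $2\log\Gamma$ times the largest of the sums $\sum|c_\xi|$. By \eqref{equation}, some candidate fits both $x$ and $y$ on $\mathcal E$ up to probability $2\gamma$.

\emph{Step 3: the equations are linear in the signs.} Regard the candidates as functions of $\delta=(\delta_i)_{i\in I_0}$, with everything else fixed. Let $H(\delta)$ be the first candidate that fits $y$, or zero if there is none. Take a random parallelogram in $\{\pm1\}^{I_0}$. On $\mathcal E$ up to probability $8\gamma$, all four vertices have a fitting candidate, and then $|(DH)(y)|\le4R$.

The map $DH$ belongs to a list of boundedly many $C$-regular maps, and this list is independent of $y$ given $W$. Lemma~\ref{lem:transfer}(a) at $y$ and a union bound give $\|DH\|_W\le C$ on $\mathcal E$ up to probability $9\gamma$. By Markov's inequality, Lemma~\ref{lem:lin} applies with $\tau=\sqrt\gamma$ and the norm $\|\cdot\|_W$, on $\mathcal E$ up to probability $9\sqrt\gamma$. Write the resulting affine fit as
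\begin{align*}
\bar H(\delta)=\Phi_0+\sum_{i\in I_0}\delta_i\Phi_i,
\end{align*}
and put $\bar H=0$ if the lemma does not apply. The construction does not use $x$.

The map $\Phi=(\Phi_i)_{i\in I_0}$ is $C$-regular. To see this, fix $j$ and two values $v,v'$ of $z_j$. The increment of the $j$-th term of $H(\delta)$ between them is at most $C|v-v'|$ in absolute value. The corresponding increment of $\bar H(\delta)$ is its least squares affine fit. By \eqref{affine}, the squared coefficients of this fit sum to at most $2C^2|v-v'|^2$.

\emph{Step 4: evaluation at $x$.} The following statements hold on $\mathcal E$ up to probability $O(\sqrt\gamma)$. Some candidate $F$ fits both $x$ and $y$. Since $F$ and $H(\delta)$ both fit $y$, Lemma~\ref{lem:transfer}(a) at $y$ gives $\|F-H(\delta)\|_W\le C$. Lemma~\ref{lem:lin} and Markov's inequality give $\|H(\delta)-\bar H(\delta)\|_W\le C$. Lemma~\ref{lem:transfer}(b) at $x$ then gives $|F(x)-\bar H(\delta)(x)|\le C$. Both uses of Lemma~\ref{lem:transfer} include a union bound over the candidates. Hence
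\begin{align*}
\Big|\sum_{i\in I_0}\delta_i\big(a_i(x)-\Phi_i(x)\big)-\Phi_0(x)\Big|\le C.
\end{align*}
By Markov's inequality, on $\mathcal E$ up to probability $O(\sqrt\gamma)$ this holds for at least $11/12$ of all $\delta$. Then \eqref{affine} gives $\sum_{i\in I_0}(a_i(x)-\Phi_i(x))^2\le C$.

Finally, we remove the condition on $y$. Let $w=\PP(y\in N(W)\mid W)$. Draw $y$ conditionally on $y\in N(W)$, or arbitrarily if $w=0$, and include it in the view. The event $\{x\in N(W),\ w<\eta/2k\}$ has probability at most $\eta/2k$. When $w\ge\eta/2k$, the conditioning multiplies probabilities by at most $2k/\eta$. A sufficiently small $\gamma$ completes the proof.
\end{proof}

\subsection{Local recovery of the sources}

Let $I$ be the set of $i\in I_0$ for which $|\lambda_i(u_1)-\lambda_i(u_2)|\ge1/B$ in case (E), or for which \eqref{variability} holds in case (N). A subscript $I$ denotes restriction to these coordinates. Call a real function \emph{admissible} if it is affine in $h(z)$ in case (E), or a $C$-Lipschitz function of a single $z_j$ in case (N).

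\begin{lemma}\label{lem:source}
For every $\eta$ there are $C$ and a view as in Lemma~\ref{lem:local} that determines a $C$-regular map $\Psi=(\Psi_i)_{i\in I}$ with the following properties. Its coordinates are admissible, $\|\langle\theta,\Psi\rangle\|\le C$ for all unit vectors $\theta$, and $|t_I(x)-\Psi(x)|\le C$ on $\{x\in N(W)\}$ up to probability $O(\eta)$.
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:local}. In case (E), $a_i(s_i)$ equals $(\lambda_i(u_1)-\lambda_i(u_2))q_i(s_i)$ plus a constant determined by $W$. Subtracting this constant from $\Phi_i$ and dividing gives $\Psi_i$.

In case (N), we show that each $\Phi_i$ is dominated by one term. The conclusion is of the kind proved by \citet{FKN02}, and the argument uses decoupling as in \citet{CTV06}. Let $A$ be the set on which $\Phi_I$ lies within distance $C$ of $\prod_{i\in I}a_i([0,1])$. By \eqref{dom}, we may assume $\nu_W(A)\ge\gamma:=\eta\Gamma^{-2n}$. Let $v_{ij}$ be the $\nu_W$-variance of the $j$-th term of $\Phi_i$. Put $v_i^J=\sum_{j\in J}v_{ij}$ and $v_i=\sum_jv_{ij}$. Since $\Phi_i$ is bounded on $A$, Lemma~\ref{lem:ball} gives $v_i\le C$.

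Fix $J\subset\{1,\dots,d\}$, and draw $z,z'$ independently under $\nu_W$. By two applications of the Cauchy--Schwarz inequality, the four points $z$, $z'$, $(z'_J,z_{J^c})$ and $(z_J,z'_{J^c})$ all lie in $A$ with probability at least $\gamma^4$. On this event, write the four values of $\Phi_i$ as points of the curve $a_i$ plus errors of total length $r_i$, where $\sum_ir_i^2\le C$. Put
\begin{align*}
X_i=\Phi_i(z)-\Phi_i(z'_J,z_{J^c}),\qquad Y_i=\Phi_i(z)-\Phi_i(z_J,z'_{J^c}).
\end{align*}
By additivity, the first two of the four values have the same sum as the last two. So \eqref{variability} and the Lipschitz property of $a_i$ give $|X_i||Y_i|\le Cr_i$. Thus, with probability at least $\gamma^4$,
\begin{align*}
\sum_i|X_i|^2|Y_i|^2\le C\quad\text{and}\quad\max_i|Y_i|\le C.
\end{align*}

The vectors $X$ and $Y$ are independent. For a set of $Y$ of probability at least $\gamma^4/2$, the last event has conditional probability at least $\gamma^4/2$. For such $Y$, Lemma~\ref{lem:ball} applied to $(|Y_i|X_i)_i$ gives $\sum_iv_i^J|Y_i|^2\le C$. A second application, to $((v_i^J)^{1/2}Y_i)_i$, gives $\sum_iv_i^Jv_i^{J^c}\le C$. Let $j(i)$ maximize $v_{ij}$. Averaging over all $J$ yields
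\begin{align}
\sum_{i\in I}v_i\,(v_i-v_{ij(i)})\le\sum_{i\in I}\sum_{j\ne j'}v_{ij}v_{ij'}\le C.\label{fkn}
\end{align}

Next we show that few $v_i$ are small. By \eqref{variability} and Lipschitz extension, there is a $B$-Lipschitz function $g_i:\R^k\to[0,1]$ with $g_i(a_i(v))=v$. Let $I_1=\{i\in I:v_i<c\}$. Lemmas~\ref{lem:local} and~\ref{lem:transfer}(b) give, on $\{x\in N(W)\}$ up to probability $O(\eta)$,
\begin{align*}
\sum_{i\in I_1}\big(s_i(x)-g_i(\E_{\nu_W}\Phi_i)\big)^2\le C_1(1+c|I_1|),
\end{align*}
where $C_1$ does not depend on $c$. By (F1), given the view, the summands are independent, lie in $[0,1]$, and have means at least $1/(12b)$. Their sum is therefore at least $|I_1|/(24b)$, except with probability $(24b)^2/|I_1|$. With $c=1/(48bC_1)$, we conclude that $|I_1|\le C$ up to a further probability $\eta$.

Put $\Phi_i'=\E_{\nu_W}[\Phi_i\mid z_{j(i)}]$. By \eqref{fkn} and the bound on $|I_1|$,
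\begin{align*}
\|\Phi_I-\Phi'\|_W^2=\sum_{i\in I}(v_i-v_{ij(i)})\le C.
\end{align*}
By Lemma~\ref{lem:transfer}(b), the map $\Psi_i=g_i\circ\Phi_i'$ has the required accuracy. It is $C$-regular because $\Phi$ is.

It remains, in both cases, to bound $\|\langle\theta,\Psi\rangle\|$. Let $\theta$ be a unit vector that maximizes this norm. By (F1), $\langle\theta,t_I(x)\rangle$ has variance at most $B^2$ given the view $\omega$. So the $C$-regular function $\langle\theta,\Psi\rangle-\E[\langle\theta,t_I\rangle\mid\omega]$ is bounded at $x$, on $\{x\in N(W)\}$ up to probability $O(\eta)$. Lemma~\ref{lem:transfer}(a) then bounds its norm. We replace $\Psi$ by zero for the views in which this bound fails.
\end{proof}

\subsection{From local to global recovery}

\begin{lemma}\label{lem:global}
For every $\eta$ there are at most $C$ disjoint cells $\X_r$, and maps $\Phi^r$ with $d$ admissible coordinates, such that $\err_{\Phi^r}\le C$ on $\X_r$ and $\|\langle\theta,\Phi^r\rangle\|\le C$ for all unit vectors $\theta$. Moreover, for a replica $y$,
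\begin{align}
\PP\big(x,y\in N(W),\ \text{no cell contains both $x$ and $y$}\big)\le\eta.\label{together}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove this with $O(\eta)$ in \eqref{together}. Take the view $\omega$ and the map $\Psi^\omega$ from Lemma~\ref{lem:source}. By (F3), given $x$ or given $(x,y)$, the events $\{i\in I\}$ are independent and have probabilities at least $\beta:=1/(mBb^3)$. Put $\rho=\beta\eta/2$. We regard additive maps modulo constants as elements of a Hilbert space with norm $\|\cdot\|$.

\emph{Step 1: one map for each point.} Let $E_x$ be the set of views for which $x\in N(W)$ and $|t_I(x)-\Psi^\omega(x)|\le C$. Draw two views $\omega,\omega'$ independently given $x$. Say that they \emph{conflict} if
\begin{align*}
\sum_{i\in I\cap I'}\|\Psi_i^\omega-\Psi_i^{\omega'}\|^2>R.
\end{align*}
If both lie in $E_x$, the difference of their maps on $I\cap I'$ is bounded at $x$. By Lemma~\ref{lem:transfer}(a) with $2n$ auxiliary values, we can choose $R$ so that they lie in $E_x$ and conflict with probability at most $\eta\rho/4$.

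Form $E_x'$ by deleting from $E_x$ every view that conflicts with a part of $E_x$ of conditional probability above $\rho/4$. By Markov's inequality, this loses probability at most $\eta$. If $\PP(E_x'|x)<\eta$, put $\zeta^x=0$; this loses at most another $\eta$.

Fix any other $x$, and let $p_i=\PP(\omega\in E_x',\,i\in I\mid x)$. Bessel's inequality gives
\begin{align*}
\sum_i\big(p_i-\PP(E'_x|x)\,\PP(i\in I|x)\big)^2\le1.
\end{align*}
Hence the set $U=\{i:p_i\ge\rho\}$ misses at most $\rho^{-2}$ indices. For $i\in U$, let $\bar\zeta_i$ and $w_i$ be the mean and variance of $\Psi_i^\omega$ given $x$, $\omega\in E'_x$ and $i\in I$. For $i\notin U$, put $\bar\zeta_i=0$ and $w_i=0$. Define
\begin{align*}
Z(\omega)=\sum_{i\in I\cap U}\|\Psi_i^\omega-\bar\zeta_i\|^2,\qquad\bar Z=\E[1_{E'_x}Z\mid x]=\sum_{i\in U}p_iw_i.
\end{align*}
A conflicting pair contributes at most $2Z(\omega)+2Z(\omega')$ to the sum inside the next expectation, and any other pair contributes at most $R$. So
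\begin{align*}
2\rho\bar Z\le2\sum_{i\in U}p_i^2w_i
=\E\Big[1_{E'_x}(\omega)1_{E'_x}(\omega')\!\!\sum_{i\in I\cap I'\cap U}\!\!\|\Psi^\omega_i-\Psi^{\omega'}_i\|^2\,\Big|\,x\Big]\le R+\rho\bar Z.
\end{align*}
Therefore $\bar Z\le R/\rho$ and $\sum_iw_i\le R/\rho^2$. For a unit vector $\theta$, we also have
\begin{align*}
\|\langle\theta,\bar\zeta\rangle\|=\Big\|\E\Big[1_{E'_x}\sum_{i\in I\cap U}\frac{\theta_i}{p_i}\Psi_i^\omega\,\Big|\,x\Big]\Big\|\le C/\rho.
\end{align*}

Each $\bar\zeta_i$ lies within squared distance $w_i$ of an admissible function. From a fixed countable dense set of admissible functions, choose the first $\zeta_i^x$ with $\|\zeta_i^x-\bar\zeta_i\|^2\le w_i+1/d$. Then $\|\zeta^x-\bar\zeta\|\le C$, so $\|\langle\theta,\zeta^x\rangle\|\le C$ for all unit $\theta$. In particular, $\|\zeta_i^x\|\le C$ for every $i$. Markov's inequality for $Z$ and the bound on the indices outside $U$ now give
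\begin{align}
\|\Psi^\omega-\zeta_I^x\|\le C\quad\text{on $\{x\in N(W)\}$ up to probability }O(\eta).\label{pointmap}
\end{align}

\emph{Step 2: boundedly many maps.} We use a sampling fact. Let numbers $r_i\in[0,C]$ be determined by $(x,y)$. Given $(x,y)$, the sum $\sum_{i\in I}r_i$ has mean at least $\beta\sum_ir_i$ and variance at most $C\sum_ir_i$. By Chebyshev's inequality, up to probability $\eta$, a bound on $\sum_{i\in I}r_i$ implies a bound on $\sum_ir_i$.

Let $\mathcal E=\{x,y\in N(W)\}$. The pair $(y,\omega)$ has the same law as $(x,\omega)$. So \eqref{pointmap} gives $\|\zeta_I^x-\zeta_I^y\|\le C$, and the sampling fact gives $\|\zeta^x-\zeta^y\|\le C$, on $\mathcal E$ up to probability $O(\eta)$. Apply Lemma~\ref{lem:cluster} to $x\mapsto\zeta^x$, and let $\zeta^{(r)}$ be the map attached to one point of the $r$-th cell. On $\mathcal E$ up to probability $O(\eta)$, the points $x$ and $y$ lie in a common cell $r$, and $\|\Psi^\omega-\zeta_I^{(r)}\|\le C$.

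\emph{Step 3: the constant terms.} Put $e(x)=t(x)-\zeta^{(r)}(x)$ on the $r$-th cell, and $e=0$ outside the cells. Center each of the boundedly many maps $\Psi^\omega-\zeta_I^{(r)}$ under $\nu_W$, and apply Lemma~\ref{lem:transfer}(b) at $x$ and at $y$. For the common cell, the two values of this map differ by at most $C$. Since $\Psi^\omega$ is within $C$ of $t_I$ at both points, $|e_I(x)-e_I(y)|\le C$. The sampling fact gives
\begin{align*}
\sum_{i=1}^d\big(1-\exp\{-(e_i(x)-e_i(y))^2\}\big)\le C
\end{align*}
on $\mathcal E$ up to probability $O(\eta)$.

The left side is a squared Hilbert distance, because the Gaussian kernel is positive definite. It is within a factor two of $\sum_i\min\{1,(e_i(x)-e_i(y))^2\}$. Apply Lemma~\ref{lem:cluster} once more, and intersect the new cells with the old ones. In a nonempty intersection contained in the $r$-th old cell, choose a point $x^*$ and use the map $\zeta^{(r)}+e(x^*)$. Its error is at most $C$ throughout that intersection.
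\end{proof}

\subsection{Main proof}\label{app:final}

Let $\eta$ be as in the theorem, and note that $\kappa=2nb$. Choose $\Gamma=16\kappa/\eta$, and apply Lemma~\ref{lem:global} with $\eta'=(\eta/4b)^{2n}$.

Let $\X_0$ be the complement of the cells, and put $g(x)=P((x,u)\in G\mid x)$. By Jensen's inequality, used twice, and \eqref{together},
\begin{align*}
\big(\E[1_{\X_0}g]\big)^{2n}\le\big(\E[1_{\X_0}g^n]\big)^2\le\PP\big(x,y\in\X_0\cap N(W)\big)\le\eta'.
\end{align*}
Together with \eqref{good}, this gives $(P\wedge P')(x\in\X_0)\le\eta/2$.

Order the cells so that $\X_1$ has the largest $P$-probability. Summing \eqref{gap} over the indicators of the cells shows that $x$ and $y$ share a cell with probability at most $1-P(x\notin\X_1)/b$. By \eqref{together}, this probability is at least $1-2nP(G^c)-\eta'$. Also, $P(G^c)\le\TV(P,P')+4/\Gamma$. Hence $P(x\notin\X_1)\le\kappa\,\TV(P,P')+\eta/2$.

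Let $K$ bound the number of cells, and replace each cell of $P$-probability below $\eta/2K$ by the empty set. Then \eqref{main2} and \eqref{main3} hold. It remains to turn the map $\Phi^r$ of a nonempty cell into a Lipschitz readout.

In case (E), $\Phi^r=Ah(z)+c$, and $|A^\top\theta|^2/B\le\|\langle\theta,\Phi^r\rangle\|^2\le C$ for all unit $\theta$. So $\Phi^r$ is already a $C$-Lipschitz readout.

In case (N), $\Phi_i^r=\phi_i(z_{j(i)})$ with $C$-Lipschitz $\phi_i$. Clipping $\phi_i$ to $[0,1]$ does not increase the error. Take a maximal family of disjoint pairs $\{i,i'\}$ with $j(i)=j(i')$. For each pair, the curve $(\phi_i,\phi_{i'})$ has length at most $2C$. Its $\rho$-neighborhood therefore has area at most $1/2$, for a constant $\rho>0$. Under $P$, the points $(s_i,s_{i'})$ fall outside these neighborhoods independently, each with probability at least $1/2$. On $\X_r$, at most $C/\rho^2$ of them do. Since $P(x\in\X_r)\ge\eta/2K$, Chebyshev's inequality bounds the number of pairs by a constant.

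Put $\phi_i=0$ for the indices in these pairs, which adds a constant to the error. On the other indices, $j(\cdot)$ is injective, so it extends to a permutation. The result is a $C$-Lipschitz readout that satisfies \eqref{main1}. \qed

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

Apply Theorem~\ref{thm:main} with $\eta=\alpha/2$. By \eqref{main2}, some cell $\X_r$ has $P$-probability $w\ge\alpha/2K$. The function $F=(\err_{\Phi^r})^{1/2}$ is $(B+C)L$-Lipschitz on all of $\X$, so (A4) gives $\Var F\le(B+C)^2L^2$. Since $F\le\sqrt C$ on $\X_r$, Chebyshev's inequality gives $\E F\le\sqrt C+\sqrt{\Var F/w}$. These two bounds prove \eqref{rate}. The last claim follows from \eqref{tv}. \qed

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

For a volume-preserving bijection $z$ of the cube, let $P'$ be the law of $(z^{-1}(s),u)$. This is a model with sources $z(x)$. If \eqref{tv} holds, then $(1-\epsilon)\max(p,p')$ has mass at most one, so both models explain a common $\tilde P$.

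Let $\mathsf R_\beta$, $0<\beta\le1$, rotate the circle of radius $\rho$ around the center of the unit square by the angle $\beta\max(0,\frac12-\rho)$. This map preserves area, has an absolute Lipschitz constant, and moves points by at most $\beta$. Let $(z_1,z_2)=\mathsf R_\beta(s_1,s_2)$. Outside the inscribed disc, $z=s$. Hence $s_1$ is not almost surely a function of $z_2$. It could be a function of $z_1$ only if $s_1=z_1$ almost surely, which fails inside the disc. Thus $\min_{j=1,2}\E\Var(s_1|z_j)>0$.

For (a), apply $\mathsf R_\beta$ to the first two coordinates only. By (A3), $\TV(P,P')\le2B\beta$, so a small $\beta$ gives \eqref{tv}. The other $z_j$ are independent of $s_1$, so the first source contributes a positive constant to the error of every readout. For (b), \eqref{tv} always holds, and we apply $\mathsf R_1$ to $\lfloor d/2\rfloor$ disjoint pairs of coordinates.

For (c), let $w=\epsilon/(1-\epsilon)$ and $A=\{s_d<w\}$. Take a measurable map $\psi$ that sends the uniform law on $[0,w)$ to the uniform law on $[0,1)^{d-1}$. On $A$, put $z_d=s_d$ and $z_i=s_i+\psi_i(s_d)$ modulo one for $i<d$. Outside $A$, put $z=s$. Then $\TV(P,P')\le w$. Given $A$, the vectors $(s_i)_{i<d}$ and $(z_i)_{i<d}$ are independent. Any readout has at least $d-2$ indices with $i<d$ and $\pi(i)<d$. Given $A$ and $(z_i)_{i<d}$, their squared errors are independent, lie in $[0,1]$, and have means at least $1/12$. Hoeffding's inequality completes the proof. \qed

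\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

(a) Put $\xi=(1-2\epsilon)/4$. By the VC inequality~\citep[Chapters~2--4]{DL01}, the stated sample size gives $\sup_{A\in\mathcal A}|\tilde P_T(A)-\tilde P(A)|\le\xi$ with probability at least $1-\beta$. On this event, $P$ satisfies \eqref{estimator}. Let $P'$ also satisfy it, and take $A=\{p>p'\}$. Then
\begin{align*}
(1-\epsilon)\big(1+\TV(P,P')\big)=(1-\epsilon)\big(P(A)+P'(A^c)\big)\le1+2\xi.
\end{align*}
The overlap is therefore at least $(1-2\epsilon)/2$, and Theorem~\ref{thm:lip} applies.

(b) Select a maximal family of models in $\mathcal M$ that explain $\tilde P$ and have pairwise overlaps at most $(1-\epsilon)/2$. Suppose that such a family had $N=\lceil2/(1-\epsilon)\rceil$ members. Since $\max_rp_r\ge\sum_rp_r-\sum_{r<r'}\min(p_r,p_{r'})$,
\begin{align*}
\frac1{1-\epsilon}\ge\int\max_rp_r\ge N-\binom N2\frac{1-\epsilon}{2}>\frac N2,
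\end{align*}
which is a contradiction. So the family has fewer than $2/(1-\epsilon)$ members. By maximality, $P$ overlaps one of them by more than $(1-\epsilon)/2$, and Theorem~\ref{thm:lip} applies. \qed

\end{document}
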